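# The Sharp Rate of the Reward Gap under High Sampler Stochasticity in Diffusion RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are usually fine-tuned with an SDE sampler and deployed with an ODE sampler. Sheng et al. (2025) bounded the resulting **reward gap** by $O(\eta^2)$ at training stochasticity $\eta\ge1$. That bound does not decrease with training, although the gap they measured does. We prove that the gap of the KL-regularized optimum tends to zero with the regularization weight $\beta$ at every $\eta\ge1$, and we determine the rate. For Lipschitz rewards that attain their maximum and $\eta>1$, the worst-case order in dimension $d$ is $\beta^{1/\eta^2}(d\log(1/\beta))^{(1+\eta^2)/(2\eta^2)}$, with matching upper and lower bounds. For smooth rewards the exponent of $\beta$ is $2/(1+\eta^2)$. The upper bounds allow an inexact pretrained score and a Lipschitz training error that need not be small, and they use no log-concavity. For an exact pretrained score we also give a dimension-free bound.

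## 1 Introduction

Reinforcement learning from human feedback (RLHF) adapts a diffusion model to a reward $r$. Policy gradient methods (Black et al., 2024) need random trajectories, so training uses an SDE with stochasticity $\eta$, where $\eta=1$ corresponds to DDPM. The trained network is then run in the probability flow ODE. The reward gap $\Delta_\eta$ is the difference between the expected rewards of the two samplers.

Sheng et al. (2025, Theorem 4.1 and Proposition 4.1) consider an $L$-Lipschitz fine-tuned score with second moment at most $A$. For an $L_r$-Lipschitz reward they state
$$W_2(Y_T^{\rm ODE},Y_T^{\rm SDE})\le C\max\{\eta,\eta^2\}\sqrt{1+A},\qquad \Delta_\eta\le CL_r\max\{\eta,\eta^2\}\sqrt{1+A}.\tag{1}$$
In experiments with $\eta\in\{1,1.2,1.5\}$ they find that the gap narrows during training. The bound (1) cannot explain this, because its proof does not use the fact that the score was trained. This leaves the following question.

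> **Does fine-tuning at high stochasticity drive the reward gap to zero, and how fast?**

We answer it for the KL-regularized optimum and its Lipschitz perturbations. Let $\beta$ be the regularization weight, and let $D\approx\eta^2\sqrt{A+d\log(1/\beta)}$ be the length defined in (7).

- **Upper bound.** For every $\eta\ge1$ and $\beta>0$,
$$\Delta_\eta\le CL_rD\,\min\{1,\beta D/L_r\}^{1/\eta^2}.$$
The factor $CL_rD$ corresponds to (1), and the new factor makes the product vanish as $\beta\to0$. Theorem 4.1 covers rewards of every smoothness $\alpha\in(0,2]$, and contains (1) for $\eta\ge1$ as a special case.
- **Lower bound.** For each $\eta>1$ and each $\alpha$, the powers of $\beta$, $d$ and $\log(1/\beta)$ are optimal, even for Gaussian data with an exact score.
- **Distance between the laws.** Under quadratic growth at the maximizer, $W_2$ decays like $\beta^{1/(1+\eta^2)}$ up to a logarithm. In general $W_2$ need not vanish, so the route through $W_2$ taken in (1) cannot give our result.

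**Related Literature.** Uehara et al. (2024) and Tang & Zhou (2024) solve KL-regularized fine-tuning as a control problem. Domingo-Enrich et al. (2024) show that training with the memoryless schedule, which is $\eta=1$ in the long-horizon limit, allows sampling at any noise level. Their result does not cover $\eta>1$. Deveney et al. (2023) bound the ODE–SDE distance in $W_2$ by a Fokker–Planck residual. Sheng et al. (2025) also show, for Gaussian data and a one-parameter family of mean shifts, that the gap vanishes as the horizon grows. Theorem 3.1 shows that this fails for the unrestricted optimum.

For $\eta>1$, the deployed ODE carries only a fraction of the exact Doob guidance (for which see Dandapanthula & Boffi, 2026). Chidambaram et al. (2024) and Cao et al. (2026) study where guided samplers land. Jiang & Ma (2026) compute the density of a guided ODE along characteristics, and our Lemma A.4 is an identity of that kind.

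Two further tools are borrowed. One is the gradient estimate of Hamilton (1993), which we derive from the Harnack inequality of Wang (1997), proved by coupling as in Arnaudon et al. (2006). The other is the control of the Laplacian of a value function by the entropy of a flow, as in Chaintron & Daudin (2025). To our knowledge, the rates obtained by combining them, and the lower bounds, are new.

**Organization of the paper.** Section 2 sets up the model. Section 3 defines the gap and gives lower bounds for Gaussian data. Section 4 gives the general upper bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Forward-Backward Diffusion Models

Consider a forward SDE with diffusion coefficient $g$ and drift $-\frac a2g^2x$, where $a=0$ (variance exploding, VE) or $a=1$ (variance preserving, VP). Throughout, $\eta\ge1$ and
$$\epsilon=\eta^2,\qquad \lambda=\frac2{1+\epsilon}\in(0,1],\qquad\gamma=1-\lambda .$$
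We measure backward time by $\frac12\int g^2$ and call the resulting horizon $T$. The two samplers driven by a score $s$ are
$$dY_t=\big(aY_t+(1+\epsilon)s(t,Y_t)\big)dt+\sqrt{2\epsilon}\,dB_t,\qquad dY_t=\big(aY_t+s(t,Y_t)\big)dt.\tag{2}$$
The reference process $Y^{\rm REF}$ is the SDE with the pretrained score $s_{\rm ref}$, started from $p_{\rm noise}=\mathcal N(0,\sigma^2I_d)$. We write $P$ for its path law and $b(t,y)=ay+(1+\epsilon)s_{\rm ref}(t,y)$ for its drift.

### 2.2 Diffusion RLHF

Let $r$ be continuous and bounded above, and put $\ell=\sup r-r\ge0$. Sheng et al. (2025) use the objective
$$\mathbb E\,r(Y_T)-\beta\,\mathrm{KL}(Y_T\,\|\,Y_T^{\rm REF}).\tag{3}$$
As they note, it does not determine the score at intermediate times. The control formulation on which it is based maximizes, over path laws $Q$,
$$\mathbb E_Q\,r(Y_T)-\beta\,\mathrm{KL}(Q\,\|\,P).\tag{4}$$
The solution of (4) is known (Uehara et al., 2024; Tang & Zhou, 2024). Define
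$$U_t(x)=-\log\mathbb E\big[e^{-\ell(Y_T^{\rm REF})/\beta}\,\big|\,Y_t^{\rm REF}=x\big]\ge0.$$
Given $Y_0$, the optimal law has density $\exp(U_0(Y_0)-\ell(Y_T)/\beta)$ with respect to $P$. Its drift is $b-2\epsilon\nabla U$, which by (2) corresponds to the score
$$s^*=s_{\rm ref}-\lambda\epsilon\nabla U.\tag{5}$$

The initial law is either fixed at $p_{\rm noise}$ or optimized, in which case it is $\nu^*\propto e^{-U_0}p_{\rm noise}$. In the second case the terminal law is proportional to $e^{r/\beta}\,\mathrm{Law}(Y_T^{\rm REF})$, so the process also maximizes (3). By the chain rule, it is the maximizer of (3) closest to $P$ in KL. Our upper bounds cover both cases.

The parameter $1/\beta$ also measures idealized training time. Start from $Q_0=P$, and let $Q_n$ maximize $\mathbb E_Qr(Y_T)-\beta_1\mathrm{KL}(Q\|Q_{n-1})$. Each step multiplies the density by $e^{r(Y_T)/\beta_1}$ and renormalizes, so $Q_n$ is the optimum of (4) with $\beta=\beta_1/n$.

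## 3 Theory on the reward gap

**Definition 3.1.** The fine-tuned score is $s_\theta=s^*+\psi$, where $\psi$ is the training error. The processes $Y^{\rm SDE}$ and $Y^{\rm ODE}$ solve (2) with $s=s_\theta$, from a common initial law $\nu\in\{p_{\rm noise},\nu^*\}$. Their values at $T$ are the limits as $t\uparrow T$, whose existence is shown in the proofs.

**Definition 3.2.** For $\bullet\in\{{\rm REF,SDE,ODE}\}$, let $\mathcal R^\bullet=\mathbb E\,\ell(Y_T^\bullet)$. The reward gap is $\Delta_\eta=|\mathcal R^{\rm ODE}-\mathcal R^{\rm SDE}|$, and the improvement is $I_\eta=\mathcal R^{\rm REF}-\mathcal R^{\rm ODE}$.

*Remark.* For $\eta\ge1$, the order of (1) cannot be improved without using training. In the VE model, a constant score of norm $\sqrt A$ separates the two means by $\eta^2T\sqrt A$. The zero score gives $W_2=\sqrt d\,(\sqrt{\sigma^2+2\epsilon T}-\sigma)$, so in dimension $d$ the factor $1+A$ in (1) must be read as $d+A$.

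The rest of this section concerns the **Gaussian VP model**: $a=\sigma=1$, the data law is $\mathcal N(0,I_d)$, the score $s_{\rm ref}(t,y)=-y$ is exact, $\psi=0$ and $\nu=p_{\rm noise}$.

### 3.1 VP with a quadratic reward

We begin with the reward of Sheng et al. (2025, Theorem 3.2). The proof is in Appendix B.1.

**Theorem 3.1.** *In the Gaussian VP model with $d=1$ and $r(x)=-(x-1)^2$,*
$$\mathcal R^{\rm ODE}\ge\Big(\frac{\beta}{\beta+2}\Big)^{2/(1+\eta^2)},\qquad \mathcal R^{\rm SDE}\le\frac\beta2\log\Big(1+\frac2\beta\Big)+\frac{\beta}{1-e^{-2\eta^2T}}.$$
*Hence, for each $\eta>1$ and all small $\beta$, uniformly in $T\ge1$,*
$$\Delta_\eta\ge c\beta^{2/(1+\eta^2)},\qquad W_2(Y_T^{\rm ODE},Y_T^{\rm SDE})\ge c\beta^{1/(1+\eta^2)}.$$

### 3.2 VP with rewards of general smoothness

For $\alpha\in(0,2]$ and $R>0$, define
$$\vartheta=\frac{\alpha}{\alpha+\eta^2-1},\qquad \ell_R(y)=(R-y_1)_+^\alpha,\qquad\tilde\ell_R(y)=\min\{|y|^\alpha,\ell_R(y)\}.$$
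The next theorem is proved in Appendix B.2.

**Theorem 3.2.** *Consider the Gaussian VP model with $\eta>1$. There are $c,c',R_0>0$, depending only on $\eta,\alpha,T$, with the following properties.*

1. *If $r=-\ell_R$, $R\ge R_0$ and $\beta R^{2-\alpha}\le c$, then*
$$\Delta_\eta\ge cR^\alpha(\beta R^{2-\alpha})^\vartheta.\tag{6}$$
*Moreover, for fixed $R\ge R_0$, $\liminf_{\beta\to0}W_2(Y_T^{\rm ODE},Y_T^{\rm SDE})>0$.*
2. *If $r=-\tilde\ell_R$ with $R^2=c'd\log(1/\beta)$, then (6) holds for all $\beta\le\beta_0(d,\eta,\alpha,T)$. This reward attains its maximum at the origin.*

## 4 Vanishing bound on the reward gap

We now show that no Lipschitz model has a slower rate than these examples.

**Assumption 4.1.**

1. *Lipschitz condition:* $s_{\rm ref}$ and $\psi$ are $C^1$ on $[0,T]\times\mathbb R^d$ and $L$-Lipschitz in $y$.
2. *Size:* $|s_{\rm ref}(t,0)|^2\le A$ and $|\psi(t,0)|^2\le A$ for all $t$.
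3. *$L^2$ bound:* $\mathbb E|s_{\rm ref}(t,Y_t^{\rm SDE})|^2\le A$ and $\mathbb E|\psi(t,Y_t^{\rm SDE})|^2\le A$ for $t<T$.
4. *Reward:* $r$ attains its maximum at some $y^*$, and for some $M>0$ and $\alpha\in(0,2]$,
$$\ell(x)\le2\ell(y)+M|x-y|^\alpha\qquad\text{for all }x,y.$$

Conditions 1–3 are the hypotheses behind (1), imposed on $s_{\rm ref}$ and $\psi$. Nothing is assumed about the learned term $\nabla U$, whose size and Lipschitz constant may diverge as $\beta\to0$.

The inequality in Condition 4 holds if $r$ is $\alpha$-Hölder with constant $M$ and $\alpha\le1$. It also holds if $\nabla r$ is $(\alpha-1)$-Hölder with constant $\alpha M/2$ and $1<\alpha\le2$. In that case $\ell(x)+\ell(2y-x)-2\ell(y)\le M|x-y|^\alpha$, and $\ell(2y-x)\ge0$. All rewards in Section 3 satisfy it with $M=2$.

Set
$$N=A+|y^*|^2+d\log(e+M/\beta),\qquad D=\eta^2\sqrt N.\tag{7}$$
Our main theorem is proved in Appendix C.1.

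**Theorem 4.1.** *Let Assumption 4.1 hold. There is $C=C(L,T,\sigma,\alpha)$ such that, for all $\eta\ge1$ and $\beta>0$,*
$$\Delta_\eta\le\max\{\mathcal R^{\rm ODE},\mathcal R^{\rm SDE}\}\le CMD^\alpha\min\Big\{1,\frac{\beta D^{2-\alpha}}M\Big\}^{\frac{\alpha}{\alpha+\eta^2-1}}.\tag{8}$$
*If $m\ge0$ satisfies $\ell(y)\ge m|y-y^*|^2$ for all $y$, then, with $\beta/0=\infty$,*
$$W_2(Y_T^{\rm ODE},Y_T^{\rm SDE})\le CD\min\{1,\beta/m\}^{1/(1+\eta^2)}.\tag{9}$$
*Without Condition 3, both bounds hold with $C$ depending also on $\eta$.*

To recover (1), take $r\equiv0$, $\psi=0$, $y^*=0$, $m=0$ and $M=\beta$. Then $s_\theta=s_{\rm ref}$ is an arbitrary $C^1$ Lipschitz score, and (9) reads $W_2\le C\eta^2\sqrt{d+A}$. Condition 2 costs nothing here, since an $L^2$ bound along the ODE implies it with $A$ replaced by $C(A+d)$.

Theorem 3.2 matches (8) for every $\alpha$. Part 1 matches the dependence on $|y^*|$, and part 2 the dependence on $\beta$ and $d$. Theorem 3.1 matches the exponent in (9). Taking $\alpha=1$ and $\alpha=2$ gives the following.

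**Proposition 4.1.** *Under Assumption 4.1,*
$$\Delta_\eta\le\begin{cases}CL_rD\min\{1,\beta D/L_r\}^{1/\eta^2}&\text{if $r$ is $L_r$-Lipschitz (with $M=L_r$)},\\[2pt] CMD^2\min\{1,\beta/M\}^{2/(1+\eta^2)}&\text{if $\nabla r$ is $M$-Lipschitz}.\end{cases}$$
*The improvement $I_\eta$ is within the same amount of its largest possible value $\mathcal R^{\rm REF}$.*

*In the Gaussian VP model with $\eta>1$ and $\beta\le\beta_0(d,\eta,T)$, the supremum over $1$-Lipschitz rewards maximized at the origin satisfies*
$$\sup_r\Delta_\eta\asymp\beta^{1/\eta^2}\big(d\log(1/\beta)\big)^{\frac{1+\eta^2}{2\eta^2}},$$
*with constants depending only on $\eta$ and $T$.*

The last claim combines Theorem 3.2(2) with the version of Theorem 4.1 without Condition 3, where $A=0$. After $n$ of the proximal steps of Section 2.2, the Lipschitz rate is $n^{-1/\eta^2}$ up to logarithms. This is about $n^{-0.69}$ at $\eta=1.2$ and $n^{-0.44}$ at $\eta=1.5$.

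For an exact pretrained score, the explicit dependence on dimension disappears. Let $p_t$ be the marginal densities of the forward process, indexed by backward time and assumed positive and $C^1$ in $(t,y)$. The proof is in Appendix C.2.

**Theorem 4.2.** *Let Conditions 1 and 2 hold with $s_{\rm ref}=\nabla\log p_t$ and $\psi=0$. Let $r$ be $L_r$-Lipschitz and bounded above, and put $H=\int U_0\,d\nu+\eta^2\mathrm{KL}(\nu\|p_0)$. Then, with $C=C(L,T,\eta)$,*
$$\Delta_\eta\le C\Big[\beta H+L_r\sqrt H\,\big(\beta\sqrt H/L_r\big)^{1/\eta^2}\Big].$$

When $\nu=p_{\rm noise}=p_0$, the number $\beta H$ is $\sup r$ minus the optimal value of (4). So the value reached in training controls the gap.

## 5 Conclusion and Further Directions

KL-regularized fine-tuning closes the reward gap at every $\eta\ge1$ as $\beta\to0$. For $\eta>1$ and rewards of smoothness $\alpha$, the worst-case exponent is exactly $\alpha/(\alpha+\eta^2-1)$.

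Our results concern continuous time and the optimum (5) with its Lipschitz perturbations. They do not cover every maximizer of (3). Sharpness is for fixed $\eta$, $L$ and $T$, and the dependence on these parameters is not optimized. The exponent worsens as $\eta$ grows, while larger $\eta$ may help exploration, which we do not model. Quantifying this trade-off, and the effect of time discretization, remains open.

## References

- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.
- K. Black, M. Janner, Y. Du, I. Kostrikov, S. Levine. Training diffusion models with reinforcement learning. *ICLR*, 2024.
- R. Cao, Y. Wu, N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
- L.-P. Chaintron, S. Daudin. Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. arXiv:2506.13255, 2025.
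- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- S. Dandapanthula, N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.
- T. Deveney, J. Stanczuk, L. M. Kreusser, C. Budd, C.-B. Schönlieb. Closing the ODE-SDE gap in score-based diffusion models through the Fokker–Planck equation. arXiv:2311.15996, 2023.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint matching. arXiv:2409.08861, 2024.
- R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1, 1993.
- D. Heath, M. Schweizer. Martingales versus PDEs in finance: an equivalence result with examples. *J. Appl. Probab.* 37, 2000.
- E. Jiang, Z. Ma. Distribution-guided classifier-free guidance. arXiv:2607.19725, 2026.
- J. Sheng, H. Zhao, H. Chen, D. D. Yao, W. Tang. Understanding sampler stochasticity in training diffusion models for RLHF. arXiv:2510.10767, 2025.
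- W. Tang, F. Zhou. Fine-tuning of diffusion models via stochastic control: entropy regularization and beyond. arXiv:2403.06279, 2024.
- M. Uehara et al. Fine-tuning of continuous-time diffusion models as entropy-regularized control. arXiv:2402.15194, 2024.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Relat. Fields* 109, 1997.

## Appendix A. Lemmas on the value function

Conditions 1 and 2 are in force. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $K=(1+2L)\epsilon$. Then $b$ is $K$-Lipschitz and $|b(t,y)|\le2\epsilon\sqrt A+K|y|$. We often use $\lambda\epsilon\le2$, $\lambda^{-1}\le\epsilon$ and the Donsker–Varadhan inequality
$$\mathbb E_QF\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^F.\tag{DV}$$

The function $e^{-U}$ is positive, bounded and continuous on $[0,T]\times\mathbb R^d$. The drift is locally Lipschitz in $(t,y)$ and the noise is nondegenerate. By interior parabolic regularity, $e^{-U}$ is therefore a $C^{1,2}$ solution of the backward Kolmogorov equation for $t<T$ (see Heath & Schweizer, 2000). Thus
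$$\partial_tU+b\cdot\nabla U+\epsilon\operatorname{tr}\nabla^2U=\epsilon|\nabla U|^2,\qquad U_T=\ell/\beta.\tag{10}$$

**Lemma A.1 (Hamilton's estimate).** *For $0<\rho\le T-t$, the function $\sqrt{U_t}$ is Lipschitz with constant $(1+K\rho)/(2\sqrt{\epsilon\rho})$. In particular,*
$$\epsilon|\nabla U_t|^2\le\frac{(1+K\rho)^2}{\rho}\,U_t .$$

We give the proof because the leading constant $1$ determines our exponents.

*Proof.* Let $Y$ be the reference process started at $(t,y)$, and set $\tilde Y_s=Y_s+(1-\frac{s-t}\rho)_+(x-y)$. Then $\tilde Y_t=x$ and $\tilde Y_T=Y_T$. The drift of $\tilde Y$ is $b(s,\tilde Y_s)+\xi_s$, where $|\xi_s|\le(K+1/\rho)|x-y|\mathbf 1_{s\le t+\rho}$. Hence
$$\frac1{4\epsilon}\int|\xi_s|^2ds\le k:=\frac{(1+K\rho)^2|x-y|^2}{4\epsilon\rho}.$$
Let $Z$ be the Girsanov density that removes $\xi$. It satisfies $\mathbb EZ^{-n}\le e^{n(n+1)k}$ for $n>0$. With $f=e^{-\ell(Y_T)/\beta}\le1$, we have $\mathbb Ef=e^{-U_t(y)}$ and $\mathbb E[Zf]=e^{-U_t(x)}$. For conjugate exponents $p,p'$, Hölder's inequality gives
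$$\mathbb Ef\le\mathbb E\big[(Zf)^{1/p}Z^{-1/p}\big]\le(\mathbb E[Zf])^{1/p}e^{(p'-1)k}.$$
That is, $U_t(x)\le pU_t(y)+p'k$. Minimizing over $p$ gives $\sqrt{U_t(x)}\le\sqrt{U_t(y)}+\sqrt k$. ∎

So on each $[0,t]$ with $t<T$, the field $\nabla U$ is $C^1$ in space with linear growth. Both samplers are well posed there and have all moments, and the ODE defines a flow of $C^1$ diffeomorphisms.

**Lemma A.2.** *Under Condition 4, $U_t(y^*)\le C\epsilon N$ for all $t$, where $C=C(L,T,\alpha)$.*

*Proof.* Define $\delta$ by $2\epsilon\delta=(\beta/M)^{2/\alpha}$, and let $k_s=\epsilon+(T-s+\delta)^{-1}$. Let $Q$ be the law of $y^*+V$, where
$$dV_s=-k_sV_s\,ds+\sqrt{2\epsilon}\,dB_s,\qquad V_t=0.$$
The variance $v_s$ of each coordinate solves $v'=-2k_sv+2\epsilon$. Both $1$ and $2\epsilon(T-s+\delta)$ are supersolutions, so $v_s$ lies below both. It follows that
$$k_s^2v_s\le2\epsilon^2+\frac{4\epsilon}{T-s+\delta},\qquad \mathbb E\,\ell(y^*+V_T)\le M(2\epsilon\delta d)^{\alpha/2}\le\beta d.$$
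By Girsanov's theorem, the KL divergence of $Q$ from the reference process started at $(t,y^*)$ is at most
$$\frac1{2\epsilon}\int_t^T\big(d\,k_s^2v_s+\mathbb E|b(s,y^*+V_s)|^2\big)ds\le C\epsilon(A+|y^*|^2+d)+2d\log(1+T/\delta)\le C\epsilon N.$$
Apply (DV) with $F=-\ell(Y_T)/\beta$. ∎

**Lemma A.3 (the SDE).** *Write $Y=Y^{\rm SDE}$. With $C_\eta=C(L,T,\eta)$,*
$$\sup_{t<T}\mathbb E|Y_t|^2\le C_\eta\Big(A+d+\int(U_0+|x|^2)\,d\nu\Big).$$
*The limit $Y_T$ exists, and*
$$\frac{\mathcal R^{\rm SDE}}\beta+\frac\epsilon2\int_0^T\mathbb E|\nabla U_t(Y_t)|^2dt\le\int U_0\,d\nu+2\epsilon\int_0^T\mathbb E|\psi(t,Y_t)|^2dt.\tag{11}$$

*Proof.* By Itô's formula and (10), the drift of $U_t(Y_t)$ is
$$-\epsilon|\nabla U|^2+(1+\epsilon)\psi\cdot\nabla U\le-\tfrac\epsilon2|\nabla U|^2+2\epsilon|\psi|^2.$$
This gives (11) on $[0,t]$ for $t<T$, with $\mathbb EU_t(Y_t)\ge0$ in place of $\mathcal R^{\rm SDE}/\beta$. The Itô and Young inequalities also give
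$$\mathbb E|Y_t|^2\le\mathbb E|Y_0|^2+C_\eta\int_0^t(\mathbb E|Y_s|^2+A+d)\,ds+\frac\epsilon2\int_0^t\mathbb E|\nabla U_s(Y_s)|^2ds.$$
Bound the last term by the previous estimate, use $|\psi|^2\le2A+2L^2|y|^2$, and apply Gronwall's inequality. This proves the moment bound. The drift of $Y$ is then integrable on $[0,T]$, so $Y_T$ exists. Fatou's lemma and the continuity of $U$ give (11). ∎

**Lemma A.4 (the ODE).** *Write $X=Y^{\rm ODE}$ and $b_0=ay+s_{\rm ref}+\psi$. Let $J_t$ be the Jacobian determinant of $X_0\mapsto X_t$. For $t<T$,*
$$\frac d{dt}\Big[U_t(X_t)-\frac{\log J_t}\lambda\Big]=\gamma\epsilon|\nabla U|^2+(\psi-\epsilon s_{\rm ref})\cdot\nabla U-\frac{\nabla\cdot b_0}\lambda,\tag{12}$$
*with the right side evaluated at $(t,X_t)$. For every positive probability density $\phi$,*
$$\mathbb E\log\frac{J_t\,\phi(X_t)}{\nu(X_0)}\le0.\tag{13}$$

*Proof.* The velocity of $X$ is $b_0-\lambda\epsilon\nabla U$. By (10) and Liouville's formula,
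$$\frac d{dt}U_t(X_t)=(b_0-b)\cdot\nabla U-\epsilon\operatorname{tr}\nabla^2U+\gamma\epsilon|\nabla U|^2,\qquad\frac d{dt}\log J_t=\nabla\cdot b_0-\lambda\epsilon\operatorname{tr}\nabla^2U.$$
The second derivatives cancel in (12). The ratio in (13) has expectation $1$ by a change of variables, so (13) is Jensen's inequality. ∎

## Appendix B. Proofs for Section 3

Put $q=e^{-\epsilon(T-t)}$ and $v=1-q^2$, with values $q_0,v_0$ at $t=0$. In the Gaussian VP model, the law of $Y_T^{\rm REF}$ given $Y_t^{\rm REF}=x$ is $G=\mathcal N(qx,vI_d)$. The ODE for $X=Y^{\rm ODE}$ is $\dot X=-\lambda\epsilon\nabla U_t(X)$. By (11), $\mathcal R^{\rm SDE}\le\beta\int U_0\,d\nu$.

### B.1 Proof of Theorem 3.1

A Gaussian integral gives
$$U_t(x)=\frac12\log\Big(1+\frac{2v}\beta\Big)+\frac{(qx-1)^2}{\beta+2v}.$$
Thus $\int U_0\,d\nu\le\frac12\log(1+2/\beta)+1/v_0$, which bounds $\mathcal R^{\rm SDE}$.

The ODE flow is affine, and
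$$\frac d{dt}\log J_t=-\frac{2\lambda\epsilon q^2}{\beta+2v}=\frac\lambda2\,\frac d{dt}\log(\beta+2v).$$
So $\mathcal R^{\rm ODE}\ge\operatorname{Var}X_T=(\beta/(\beta+2v_0))^\lambda$. For $\eta>1$ we have $\lambda<1$, and this dominates $\mathcal R^{\rm SDE}$ as $\beta\to0$. Finally, comparing both laws with the point mass at $1$ gives $W_2\ge\sqrt{\mathcal R^{\rm ODE}}-\sqrt{\mathcal R^{\rm SDE}}$. ∎

### B.2 Proof of Theorem 3.2

Constants depend only on $\eta,\alpha,T$ unless marked otherwise. Let $R\ge R_0:=6/\gamma^2$ and $\omega:=\beta R^{2-\alpha}\le1$. Let $\ell$ be either $\ell_R$ or $\tilde\ell_R$, so that $0\le\ell\le\ell_R$. The limit $X_T$ exists by Appendix C.1, which does not use this section.

Let $\mu$ be the mean of the tilted law $\hat G\propto e^{-\ell/\beta}G$. Then $\nabla U=-q(\mu-qx)/v$. We use $q\in[q_0,1)$ as the time variable and write $X^1$ for the first coordinate of $X$. The ODE becomes
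$$X'=\lambda(\mu-qX)/v.$$
We need two bounds on $\mu$:
$$\mu_1\le R+\sqrt v\quad\text{if }qx_1\le R,\qquad\qquad|\mu-qx|^2\le\frac{2v}\beta\big((R-qx_1)^2+v\big)^{\alpha/2}.\tag{14}$$
For the first, $\hat G$ and $G$ agree after conditioning on $y_1>R$, and the mean Gaussian overshoot is at most $\sqrt v$. For the second, (DV) with linear $F$ gives $|\mu-qx|^2\le2v\,\mathrm{KL}(\hat G\|G)$, and $\mathrm{KL}(\hat G\|G)\le U_t(x)\le\mathbb E_G\ell_R/\beta$.

We work on the event $E=\{0\le X^1(q_0)\le1\}$, which has probability more than $1/3$. Put $w=R-X^1$.

**Step 1: slow approach.** As long as $w>0$, the first bound in (14) and the identity $R-qX^1=qw+(1-q)R$ give
$$(wv^{-\lambda/2})'\ge-\lambda v^{-\lambda/2}\Big(\frac R{1+q}+v^{-1/2}\Big).$$
We have $v^{-\lambda/2}\le v^{-1/2}$ and
$$\int_0^1\frac{dq}{(1+q)\sqrt{1-q^2}}=1,\qquad\int_0^1v^{-(1+\lambda)/2}dq\le\frac2\gamma.$$
So $wv^{-\lambda/2}\ge R-1-\lambda R-2/\gamma\ge\gamma R/2$. Hence $w$ does not vanish before $q=1$, and
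$$w\ge\tfrac12\gamma R\,v^{\lambda/2}.\tag{15}$$

**Step 2: the flow stops short.** By (15), $0\le R-qX^1\le w+vR\le Cw$ and $\sqrt v\le w$. The second bound in (14) then gives $|w'|\le C\sqrt{w^\alpha/(\beta v)}$.

Let $w_*=c_1R\,\omega^{\vartheta/\alpha}$ with $c_1\le\frac12$, so that $w_*\le w(q_0)$. Suppose that $w(1)<w_*/2$. Let $q_*$ be the last time at which $w=w_*$, and put $v_*=1-q_*^2$. Integrating over $[q_*,1]$, and then using (15), gives
$$\frac{w_*}2\le C\sqrt{\frac{w_*^\alpha v_*}\beta},\qquad v_*\le C\Big(\frac{w_*}R\Big)^{1+\epsilon}.$$
Together these imply $\omega\le C(w_*/R)^{\alpha+\epsilon-1}=Cc_1^{\alpha+\epsilon-1}\omega$, which is false for small $c_1$. Therefore
$$\ell_R(X_T)\ge(c_1/2)^\alpha R^\alpha\omega^\vartheta\quad\text{on }E.\tag{16}$$

**Step 3: proof of part 1.** For either reward, $U_0(x)\le-\log G(y_1\ge R)\le C(R^2+x_1^2)$. So $\mathcal R^{\rm SDE}\le C\beta R^2=CR^\alpha\omega$. Since $\vartheta<1$, (16) yields (6) for $r=-\ell_R$ and small $\omega$.

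Now fix $R$ and let $\beta\to0$. Given its starting point, the SDE output has law $\hat G$, which converges in total variation to $G(\cdot\mid y_1>R)$. So $Y_T^{\rm SDE}$ converges to a law with no mass on the closed set $\{y_1\le R\}$. By (15), the ODE gives that set mass at least $1/3$ for every $\beta$. By the portmanteau theorem, $W_2$ cannot tend to zero along any sequence $\beta\to0$.

**Step 4: proof of part 2.** Let $\ell=\tilde\ell_R$. For small $\beta$ we have $R\ge R_0$, and $\omega$ is small. It suffices to show that $X_T^1\ge R/2$ on $E$, because then $\tilde\ell_R(X_T)=\ell_R(X_T)$ and the first paragraph of Step 3 applies.

If $h=qx_1\ge R/2$, then for all $s\ge0$ and $y'\in\mathbb R^{d-1}$,
$$\tilde\ell_R(h+s,y')\le(R-h-s)_+^\alpha\le\tilde\ell_R(h-s,y').$$
By reflection, $\mu_1\ge qx_1$. So $(qX^1)'>0$ whenever $qX^1\ge R/2$, and this region is never left.

To see that it is reached, set $v_1=v_0e^{-8/(\lambda q_0)}$ and $c'=v_1/(2\alpha)$. Suppose that $v\ge v_1$ and $0\le qx_1\le R/2$. On $\{y_1\le3R/4\}$ we have $e^{-\ell/\beta}\le e^{-|y|^\alpha/\beta}+e^{-1/\beta}$, since $R\ge4$. Hence
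$$\begin{aligned}\int\Big(y_1-\frac{3R}4\Big)e^{-\ell/\beta}dG&\ge\frac R4G(y_1\ge R)-\int\frac{(R+|y|)e^{-|y|^\alpha/\beta}}{(2\pi v_1)^{d/2}}\,dy-(R+1)e^{-1/\beta}\\&\ge R\big(c\,e^{-R^2/v_1}-C_d\,\beta^{d/\alpha}\big),\end{aligned}$$
where $C_d$ may depend on $d$. As $e^{-R^2/v_1}=\beta^{d/(2\alpha)}$, this is positive for small $\beta$. Thus $\mu_1\ge3R/4$ and $(X^1)'\ge\lambda R/(4v)$.

If $qX^1$ stayed below $R/2$ until $v=v_1$, then $X^1$ would be increasing and would reach at least $\frac{\lambda R}8\log(v_0/v_1)=R/q_0$. This is a contradiction. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

Write $X=Y^{\rm ODE}$. We show that $\mathbb EU_t(X_t)$ grows at most like $(T-t)^{-\gamma}$. We then compare $X_T$ with a sampler that switches to the optimal SDE shortly before $T$.

Let $C_0=16L^2+1/(2\sigma^2)$, and fix $\kappa\in(0,\min\{1,T\}]$ with
$$(1+2L)\kappa+4e^4\sqrt{C_0\kappa}\le\tfrac12.\tag{17}$$
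Constants $C$ depend only on $L,T,\sigma,\alpha$, possibly through $\kappa$. Put $t_z=T-z\kappa/\epsilon$ for $z\in(0,1]$, so that $K(T-t_z)\le z$. Recall that $D^2=\epsilon^2N$.

**Step 1: the interval $[0,t_1]$.** Lemma A.1 with $\rho=\kappa/\epsilon$ and Lemma A.2 give
$$U_t(x)+|\nabla U_t(x)|^2\le C(\epsilon N+|x|^2)\qquad(t\le t_1).\tag{18}$$
For both choices of $\nu$,
$$\mathrm{KL}(\nu\|p_{\rm noise})+\int U_0\,d\nu\le\int U_0\,dp_{\rm noise}\le C\epsilon N.\tag{19}$$
Indeed, for $\nu^*$ the left side equals $-\log\int e^{-U_0}dp_{\rm noise}$, and Jensen's inequality applies. By (DV) with $F=|x|^2/(4\sigma^2)$, we get $\mathbb E|X_0|^2\le C\epsilon N$.

Since $\lambda\epsilon\le2$, (18) gives $|\dot X_t|\le C(\sqrt{\epsilon N}+|X_t|)$. Hence $\mathbb E|X_t|^2+\mathbb E|\nabla U_t(X_t)|^2\le C\epsilon N$ on $[0,t_1]$. On this interval, the first two terms on the right of (12) therefore have expected absolute value at most $CD^2$. The third is at most $\epsilon(1+2L)d\le CD^2$ in absolute value at all times.

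**Step 2: volume expansion.** Apply (13) with $\phi=\mathcal N(0,\epsilon\sigma^2I_d)$. This gives
$$\mathbb E\log J_t\le\mathrm{KL}(\nu\|p_{\rm noise})+\frac d2\log\epsilon+\frac{\mathbb E|X_t|^2}{2\epsilon\sigma^2}.$$
Here $\log J_t$ is integrable by (12). Using (19) and $\lambda^{-1}\le\epsilon$,
$$\lambda^{-1}\mathbb E\log J_t\le CD^2+\frac{\mathbb E|X_t|^2}{2\sigma^2}\qquad(t<T).\tag{20}$$

**Step 3: the interval $[t_1,T)$.** Let $u(z)=\mathbb EU_{t_z}(X_{t_z})$. Fix $z_0\in(0,1)$ and let $S=\sup_{z\in[z_0,1]}\|X_{t_z}\|_2<\infty$. Lemma A.1 with $\rho=T-t_z$ gives
$$\mathbb E|\nabla U_{t_z}(X_{t_z})|^2\le\frac{(1+z)^2}{\kappa z}\,u(z).\tag{21}$$
We have $|dt|=(\kappa/\epsilon)\,dz$. Per unit of $z\in[z_0,1]$, the first term on the right of (12) contributes at most $(\gamma/z+3)u$ in expectation. The second contributes at most
$$4\sqrt\kappa\,(\sqrt A+LS)\sqrt{u/z}\le z^{-1/2}\big(u+8A+8L^2S^2\big).$$
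Integrate (12) from $0$ to $t_z$, and use Step 1 and (20). We obtain
$$u(z)\le CD^2+C_0S^2+\int_z^1\Big(\frac\gamma\zeta+\frac4{\sqrt\zeta}\Big)u(\zeta)\,d\zeta.$$
By Gronwall's inequality,
$$u(z)\le e^8(CD^2+C_0S^2)\,z^{-\gamma}\qquad(z_0\le z\le1).\tag{22}$$

Insert (21) and (22) in the ODE. Since $-(1+\gamma)/2=\lambda/2-1$,
$$\Big\|\frac d{dz}X_{t_z}\Big\|_2\le\kappa\big(2\sqrt A+(1+2L)S\big)+2e^4\sqrt\kappa\,\big(CD+\sqrt{C_0}\,S\big)\,\lambda z^{\lambda/2-1}.\tag{23}$$
Now $\int_0^1\lambda z^{\lambda/2-1}dz=2$. So Step 1 and (17) give $S\le CD+S/2$. Thus $S\le CD$, uniformly in $z_0$.

By (23), the path of $X$ has finite expected length, so $X_T$ exists almost surely. From (22) and (23), for all $z\in(0,1]$,
$$u(z)\le CD^2z^{-\gamma},\qquad\|X_T-X_{t_z}\|_2\le CDz^{\lambda/2},\qquad\|X_T\|_2\le CD.\tag{24}$$

**Step 4: a nearby point with high reward.** Fix $z$, and put $t=t_z$ and $\tau=T-t$. Let $Y$ be the reference process started at $(t,x)$, on a probability space with measure $P_x$. Let $dQ_x=e^{U_t(x)-\ell(Y_T)/\beta}dP_x$. Then
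$$\mathbb E_{Q_x}\ell(Y_T)/\beta+\mathrm{KL}(Q_x\|P_x)=U_t(x),$$
and both terms on the left are nonnegative.

Let $B^*=\sup_{s\in[t,T]}|B_s-B_t|$. The reflection principle, applied to each coordinate, gives $\mathbb E_{P_x}e^{(B^*)^2/(4\tau)}\le(2\sqrt2)^d$. By (DV), $\mathbb E_{Q_x}(B^*)^2\le4\tau(U_t(x)+2d)$. Pathwise,
$$|Y_T-x|\le e^{K\tau}\big(\tau(2\epsilon\sqrt A+K|x|)+\sqrt{2\epsilon}\,B^*\big).$$
Since $\epsilon\tau=\kappa z$, it follows that
$$\mathbb E_{Q_x}|Y_T-x|^2\le Cz\big(U_t(x)+d+A+|x|^2\big).$$
Given $X_t=x$, draw $\hat Y$ from the law of $Y_T$ under $Q_x$. By (24) and $1-\gamma=\lambda$,
$$\mathbb E\,\ell(\hat Y)\le C\beta D^2z^{-\gamma},\qquad\|X_T-\hat Y\|_2\le CDz^{\lambda/2}.\tag{25}$$

**Step 5: the SDE.** By (11), (19) and Condition 3,
$$\mathcal R^{\rm SDE}\le C\beta\epsilon N\le C\beta D^2,\qquad\int_0^T\mathbb E|\nabla U_t(Y_t^{\rm SDE})|^2dt\le CN.\tag{26}$$
The drift of $Y^{\rm SDE}$ is $ay+(1+\epsilon)(s_{\rm ref}+\psi)-2\epsilon\nabla U$. By Condition 3 and (26), the time integrals of the last two terms have $L^2$ norm at most $CD$. The same holds for the noise and the initial value. Gronwall's inequality for the term $ay$ gives $\|Y_T^{\rm SDE}\|_2\le CD$.

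**Step 6: conclusion.** Let $\omega=\beta D^{2-\alpha}/M$. If $\omega\ge1$, then (8) follows from $\ell(y)\le M|y-y^*|^\alpha$ and the two terminal moment bounds.

If $\omega<1$, Condition 4 and (25) give
$$\mathcal R^{\rm ODE}\le2\,\mathbb E\,\ell(\hat Y)+M\|X_T-\hat Y\|_2^\alpha\le CMD^\alpha\big(\omega z^{-\gamma}+z^{\alpha\lambda/2}\big).$$
Choose $z=\omega^{1/(\gamma+\alpha\lambda/2)}$. Both terms in the bracket then equal $\omega^\vartheta$, because
$$\frac{\alpha\lambda/2}{\gamma+\alpha\lambda/2}=\frac\alpha{\alpha+\epsilon-1}=\vartheta.$$
By (26), $\mathcal R^{\rm SDE}\le CMD^\alpha\omega\le CMD^\alpha\omega^\vartheta$. This proves (8).

If $\beta\ge m$, then (9) follows from the terminal moment bounds. Otherwise take $z=\beta/m$. By (25), (26) and the growth condition,
$$\|\hat Y-y^*\|_2^2\le CD^2z^\lambda,\qquad\|Y_T^{\rm SDE}-y^*\|_2^2\le CD^2z\le CD^2z^\lambda.$$
With the second bound in (25), this gives $W_2\le CDz^{\lambda/2}$, which is (9).

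Finally, Steps 1–4 do not use Condition 3. Lemma A.3 and Step 1 give $\sup_t\mathbb E|Y_t^{\rm SDE}|^2\le C_\eta N$, where $C_\eta$ depends on $\eta,L,T,\sigma,\alpha$. So Condition 3 always holds with $A$ replaced by $C_\eta N$. This changes $D$ only by a factor depending on the same parameters. ∎

### C.2 Proof of Theorem 4.2

We may assume that $0<H<\infty$, since $H=0$ forces $r$ to be constant. Constants depend on $L,T,\eta$. Synchronous coupling of the reference process gives
$$|\nabla U_t|\le e^{KT}L_r/\beta,\tag{27}$$
so $X_T$ exists.

The exact marginals satisfy $\partial_tp+\nabla\cdot(p\,b_0)=0$. Hence
$$\frac d{dt}\log p_t(X_t)=-\nabla\cdot b_0-\lambda\epsilon\,s_{\rm ref}\cdot\nabla U.$$
So (12) integrates to
$$U_t(X_t)=U_0(X_0)+\frac1\lambda\log\frac{J_t\,p_t(X_t)}{p_0(X_0)}+\gamma\epsilon\int_0^t|\nabla U_s(X_s)|^2ds.$$
By (13) with $\phi=p_t$,
$$\mathbb EU_t(X_t)\le\Gamma(t):=H+\gamma\epsilon\int_0^t\mathbb E|\nabla U_s(X_s)|^2ds.$$
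Lemma A.1 with $\rho=T-t$ gives $\Gamma'\le(\gamma/(T-t)+C)\Gamma$. Thus $\Gamma(T-zT)\le CHz^{-\gamma}$ for $z\in(0,1]$. Using (27) on the remaining interval, and then Fatou's lemma,
$$\mathcal R^{\rm ODE}\le\beta\,\Gamma(T)\le C\big(\beta Hz^{-\gamma}+zL_r^2/\beta\big).$$
Take $z=\min\{1,\beta^2H/L_r^2\}^{1/(1+\gamma)}$. Since $(1-\gamma)/(1+\gamma)=1/\eta^2$, this gives the stated bound for $\mathcal R^{\rm ODE}$. By (11), $\mathcal R^{\rm SDE}\le\beta H$, and the theorem follows. ∎
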